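# The Worst-Case Gap of the Flip Polytope for Free PESP Instances, with and without Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case quality of the dual bound that flip inequalities provide for the Periodic Event Scheduling Problem (PESP) when all activities are free. For $n$ events and period time $T$, the minimum weighted slack exceeds this bound by a factor of $O(\sqrt{T\log n}+\log n)$, and this is tight for all $2\le T\le n$. On planar networks, the worst-case factor is $\Theta(\sqrt T)$. The general upper bound comes with a polynomial-time approximation algorithm.

We then show that subexponential branching on the modulo parameters of the cycle-based formulation does not improve the guarantee. For $T\le n^{1/8}$, the gap keeps its order after $2^{n^{1/15}}$ leaves of branching on arbitrary disjunctions in these parameters. For every $T\ge 2$, a gap of $\Omega(\log n)$ persists even if we also allow $n^{1/15}$ rounds of local split cuts in these parameters and all valid inequalities of subnetworks with cyclomatic number at most $n^{1/15}$. Hence, for a fixed period time, none of these methods has a better worst-case guarantee than the flip inequalities at the root node, up to a constant factor.

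**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Applied computing → Transportation

**Keywords and phrases** Periodic Event Scheduling Problem, Flip Inequalities, Integrality Gap, Branch-and-Cut

## 1 Introduction

Many railway and bus networks repeat their timetable every hour, and coordinated traffic lights repeat their program about every minute. The standard model for such plans is the *Periodic Event Scheduling Problem* (PESP) of Serafini and Ukovich [23]. In practice, it is much easier to find a good timetable than to certify its quality, because dual bounds rise very slowly during branch-and-cut.

This has motivated a long search for valid inequalities. It produced, among others, the cycle inequalities of Odijk [22], the change-cycle inequalities of Nachtigall [21], and the multi-circuit cuts of Liebchen and Swarat [18]. Lindner and Liebchen [19] unified the first two classes as *flip inequalities*. They proved that every vertex of the PESP polytope is a vertex of the resulting *flip polytope*, and that the two polytopes agree on cactus graphs. Lindner and Masing [20] then identified the flip polytope with the split closure. Nevertheless, the large instances in [19] retain optimality gaps above 30% after twelve hours of branch-and-cut. How far from the optimum can the flip bound be, and how much of the difference can branching and further cuts recover?

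We answer these questions in the worst case for *free* instances, in which every timetable is feasible and only the weighted slack matters. Some restriction is needed, as the flip polytope of a general instance can be non-empty although no timetable exists [19]. For $n$ events and period time $T$, our results are the following.

- The optimum is at most $O(\sqrt{T\log n}+\log n)$ times the flip bound, and a timetable of this quality can be found in polynomial time. On networks excluding a fixed minor, the gap is $O(\sqrt T)$.
- The first factor is tight for $2\le T\le n$, and the second is tight on planar networks. For $T\le n^{1/8}$, the first remains tight after any branching with $2^{n^{1/15}}$ leaves.
- A gap of $\Omega(\log n)$ survives such a branching even in combination with $n^{1/15}$ rounds of local split cuts and all valid inequalities of subnetworks with at most $n^{1/15}$ independent cycles.

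As in [20], the slacks are continuous variables, so branching and split cuts act on the modulo parameters. We restrict neither their coefficients nor the number of cuts per round.

To our knowledge, no multiplicative guarantee for the flip bound has been published for general $T$. The case $T=2$ is the Min-UnCut problem, where the factor $O(\log n)$ is classical [11]. Counting the arcs with non-zero slack turns a free instance into a unique game, at the loss of a factor $T$. Through other relaxations, this yields pseudo-polynomial algorithms with ratios $O(T\log n)$ [14] and $O(T\sqrt{\log n\log T})$ [6]. The latter is better than ours when $T$ is very small.

Gaps that survive many rounds of Chvátal–Gomory cuts or lift-and-project operators are known for Max-Cut and related problems [1, 3, 5, 24]. From these works, we borrow locally sparse graphs and the method of protected points. Lower bounds for branching on general disjunctions were obtained in [8, 9, 12] for proving optimality or infeasibility. We need a statement on approximate bounds in the presence of local cuts. Our tool is Lemma 14, which finds an integral affine copy of almost the whole problem inside a single leaf.

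Section 2 collects the definitions. We round points of the flip polytope in Section 3 and show in Section 4 that the dependence on the period time is best possible. Section 5 treats further rounds of cuts and assembles the main result, Corollary 16. Section 6 concludes.

## 2 Dual Bounds for the Periodic Event Scheduling Problem

### 2.1 Free Instances

A *free instance* consists of a digraph $G=(V,A)$ with $n\ge 2$ vertices, called *events*, an integer period time $T\ge2$, lower bounds $\ell\in\mathbb Z^A$, and weights $w\in\mathbb Q_{\ge0}^A$. The upper bounds are $\ell_a+T-1$. Let $[x]_T\in[0,T)$ denote the residue of $x$ modulo $T$. A *timetable* $\pi\in\mathbb Z^V$ has *slack*
$$y_a=[\pi_j-\pi_i-\ell_a]_T,\qquad a=(i,j)\in A,$$
and $\mathrm{opt}$ is the minimum of $w^ty$ over all timetables. Only the residue of $\ell_a$ matters. We allow $G$ to be disconnected, as components can be joined by bridges of weight zero.

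We write $|x|_T$ for the distance from $x$ to $T\mathbb Z$ and $\|x\|$ for its distance to $\mathbb Z$. The logarithm $\log$ is binary.

### 2.2 The Flip Polytope

Let $\mu$ be the cyclomatic number of $G$, and let $\Gamma$ be the matrix of any integral cycle basis. The relaxation of the cycle-based formulation is
$$P_{\rm LP}=\{(y,z)\in\mathbb R^A\times\mathbb R^\mu\mid \Gamma(y+\ell)=Tz,\ 0\le y\le T-1\}.$$
The convex hull of its points with integral $z$ is $P_{\rm IP}$. By total unimodularity, the vertices of $P_{\rm IP}$ come from timetables.

Let $\gamma\in\{-1,0,1\}^A$ be an oriented cycle and $F\subseteq A$. *Flipping* $F$ reverses each $a\in F$, replaces its lower bound by $-(\ell_a+T-1)$, and replaces its slack by $\tilde y_a=T-1-y_a$. For $a\notin F$, put $\tilde y_a=y_a$. Let $\tilde y^+$ and $\tilde y^-$ be the sums of $\tilde y$ over the forward and the backward arcs of $\gamma$ after flipping. Let $\alpha$ be the residue of minus the signed sum of the new lower bounds along $\gamma$. The *flip inequality* [19] is
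$$(T-\alpha)\,\tilde y^++\alpha\,\tilde y^-\ \ge\ \alpha(T-\alpha).\tag{1}$$
It is valid for $P_{\rm IP}$, trivial for $\alpha=0$, and otherwise unchanged when $\gamma$ is reversed. For $F=\emptyset$, we have $\alpha=[-\gamma^t\ell]_T$ and obtain the *change-cycle inequality*. As $\alpha$ is an integer,
$$\tilde y^++\tilde y^-\ge T-1\quad\text{implies (1)}.\tag{2}$$

The *flip polytope* $P_{\rm flip}$ consists of the points of $P_{\rm LP}$ satisfying all flip inequalities. We write $\mathrm{flip}$ for the minimum of $w^ty$ over $P_{\rm flip}$.

▶ **Lemma 1.** *On $P_{\rm LP}$, the flip inequalities of simple cycles imply all flip inequalities.*

This standard fact is proved in the appendix.

For $k\ge1$, let $P_k$ consist of those points of $P_{\rm LP}$ whose slack, restricted to any subnetwork of cyclomatic number at most $k$, is a convex combination of slacks of timetables. By Lemma 1, $P_{\rm IP}\subseteq P_k\subseteq P_{\rm flip}$.

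### 2.3 Branching and Split Cuts

The *split closure* [7] of a convex set $Q\subseteq P_{\rm LP}$ is
$$Q^{(1)}=\bigcap_{\beta\in\mathbb Z^\mu,\ \beta_0\in\mathbb Z}\operatorname{conv}\{(y,z)\in Q\mid \beta^tz\le\beta_0\text{ or }\beta^tz\ge\beta_0+1\}.$$
We denote its iterates by $Q^{(r)}$, with $Q^{(0)}=Q$.

▶ **Definition 2.** *A* branching *with $N$ leaves is a family of $N$ convex sets $K\subseteq\mathbb R^\mu$, the* leaves*, that covers $\mathbb Z^\mu$. We write $Q[K]=\{(y,z)\in Q\mid z\in K\}$.*

Every branch-and-bound tree with disjunctions on $z$ gives a branching, where pruned leaves are counted as well. Suppose that a branch-and-cut procedure starts from $Q$ and applies at most $r$ rounds of split cuts along each root-to-leaf path. Since the closure is monotone, the relaxation at the leaf $K$ contains $Q[K]^{(r)}$. A cheap point in one of these sets therefore limits the dual bound of the whole procedure.

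## 3 Rounding Points of the Flip Polytope

In this section, $y\ge0$ satisfies the change-cycle inequalities of all simple cycles. We regard $y$ as a length function on the underlying undirected graph. For a walk $W$, let $y^+(W)$ and $y^-(W)$ be the total lengths of its forward and its backward steps, and put $y(W)=y^+(W)+y^-(W)$. Let $\ell(W)$ be the signed sum of $\ell$ along $W$. The representative of $x$ modulo $T$ in $(-T/2,T/2]$ is denoted by $\langle x\rangle$.

### 3.1 Rounding inside a Ball

▶ **Lemma 3.** *If $W$ is a closed walk with $y(W)<T/4$, then $-2y^-(W)\le\langle-\ell(W)\rangle\le2y^+(W)$.*

**Proof.** First let $W$ be a simple cycle and $\alpha=[-\ell(W)]_T$. We may assume $\alpha\neq0$, so that $y^+(W)/\alpha+y^-(W)/(T-\alpha)\ge1$. If $\alpha\le T/2$, then the second summand is at most $1/2$, and hence $\alpha\le2y^+(W)$. If $\alpha>T/2$, then likewise $T-\alpha\le2y^-(W)$.

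A general closed walk decomposes into simple cycles and arcs traversed back and forth. The sum of the representatives of these cycles lies in $[-2y^-(W),2y^+(W)]\subseteq(-T/2,T/2)$, so it equals $\langle-\ell(W)\rangle$. ◀

▶ **Lemma 4.** *Let $0<\rho\le T/64$, and let $S\subseteq V$ lie within distance $\rho$ of some vertex $o$. Let $A_S$ be the set of arcs $a$ with both ends in $S$ and $y_a\le\rho$. Then there is a random timetable on $S$ in which each $a\in A_S$ has expected slack at most $(4+96\rho)y_a$.*

**Proof.** For $v\in S$, fix a path $W_v$ from $o$ to $v$ of length at most $\rho$, and put $\tau_v=\ell(W_v)$. A walk $W$ from $i$ to $j$ in $(S,A_S)$ extends to the closed walk $\overline W=W_i\,W\,W_j^{-1}$. For $a=(i,j)\in A_S$, define
$$s_a=\langle\tau_j-\tau_i-\ell_a\rangle .$$
Lemma 3, applied to $\overline a$, gives $|s_a|\le6\rho$. Let $s(W)$ denote the signed sum of $s$ along $W$.

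We claim that $s(W)=\langle-\ell(\overline W)\rangle$ whenever $y(W)\le T/8$. The two sides are congruent modulo $T$. As $y(\overline W)\le5T/32$, the right-hand side has absolute value at most $5T/16$ by Lemma 3. If the claim holds for $W$ without its last arc, then $|s(W)|\le5T/16+6\rho<T/2$. So the claim follows by induction.

Using Lemma 3 again, every walk with $y(W)\le T/8$ satisfies
$$s(W)\le2y^+(W)+4\rho.\tag{3}$$
If such a walk is closed, then $\ell(\overline W)=\ell(W)$, and we even have $s(W)\le2y^+(W)$.

A closed walk with $y(W)>T/8$ can be cut into pieces of length at most $T/8$, all but the last having length at least $T/16$. There are at most $24y(W)/T$ pieces, and (3) applies to each of them. With $\varepsilon=96\rho/T\le 3/2$, we conclude that every closed walk in $(S,A_S)$ satisfies
$$s(W)\le(2+\varepsilon)\,y^+(W)+\varepsilon\, y^-(W).\tag{4}$$

Inequality (4) says that the system of difference constraints
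$$-\varepsilon y_a\ \le\ t_a:=s_a+\psi_j-\psi_i\ \le\ (2+\varepsilon)y_a,\qquad a=(i,j)\in A_S,\tag{5}$$
has no negative cycle. Let $\psi\in\mathbb R^S$ be a solution. Draw $\xi\in[0,1)$ uniformly and set $\pi_v=\tau_v+\lfloor\psi_v+\xi\rfloor$. The slack of $a$ is $[t_a']_T$, where
$$t'_a=s_a+\lfloor\psi_j+\xi\rfloor-\lfloor\psi_i+\xi\rfloor\in\{\lfloor t_a\rfloor,\lceil t_a\rceil\}$$
has expectation $t_a$. If $t_a\ge0$, then the slack is at most $t'_a$, so its expectation is at most $4y_a$. If $t_a<0$, then $t'_a\le 0$ and the slack is at most $T|t_a'|$, so its expectation is at most $T\varepsilon y_a=96\rho y_a$. ◀

### 3.2 The Upper Bound

We combine Lemma 4 with known graph decompositions.

▶ **Lemma 5** ([11, 17, 10])**.** *For all $y,w\ge0$ and $\rho>0$, there is a partition of $V$ into sets, each lying in a ball of radius $\rho$, such that the arcs between different sets have total weight at most $\kappa\, w^ty/\rho$. In general, $\kappa=O(\log n)$ can be achieved in polynomial time. If $G$ excludes a fixed minor, then a constant $\kappa$ depending only on that minor suffices.*

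▶ **Theorem 6.** *Every free instance satisfies*
$$\mathrm{opt}\le O\big(\sqrt{T\log n}+\log n\big)\cdot\mathrm{flip}.$$
*If $G$ excludes a fixed minor, then $\mathrm{opt}\le O(\sqrt T)\cdot\mathrm{flip}$.*

**Proof.** Let $y$ be optimal over $P_{\rm flip}$. Assume $\kappa\ge1$, and apply Lemma 5 with $\rho=\min\{\sqrt{T\kappa},T/64\}$. Round each set of the partition by Lemma 4. The arcs not covered by that lemma join different sets or have $y_a>\rho$. Their weight is at most $(\kappa+1)w^ty/\rho$, and each has slack less than $T$. The expected weighted slack is thus at most
$$\Big(4+96\rho+\frac{T(\kappa+1)}{\rho}\Big)w^ty=O\big(\sqrt{T\kappa}+\kappa\big)\,w^ty.$$
◀

The known separation algorithm for flip inequalities is only pseudo-polynomial [19, 20]. The appendix shows how to do without it.

▶ **Corollary 7.** *For free instances, a timetable of weighted slack $O(\sqrt{T\log n}+\log n)\cdot\mathrm{flip}$ can be computed in polynomial time, even if $T$ is encoded in binary.*

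## 4 The Dependence on the Period Time

### 4.1 A Sparse Base Graph

Both lower bounds start from the same graph. For an edge set $X$, let $\mu(X)$ be its cyclomatic number.

▶ **Lemma 8.** *There is $c>0$ such that the following holds for all large even $\nu$, with $g=\lfloor c\log\nu\rfloor$. There are a simple bipartite graph $H$ with $\nu$ vertices and edge set $E$, and signs $\sigma\in\{0,1\}^E$, such that*

1. *$m=|E|$ lies between $40\nu$ and $60\nu$, and the maximum degree is $\Delta\le\log\nu$;*
2. *every $X\subseteq E$ with $\mu(X)\le\sqrt\nu$ satisfies $|X|\ge6g\,\mu(X)$;*
3. *$\sum_{e=ij\in E}\|\theta_j-\theta_i-\sigma_e/2\|\ge m/5$ for all real vertex potentials $\theta$.*

The proof is a first moment argument as in [1] and is given in the appendix. We direct all edges of $H$ from one side of the bipartition to the other, and call the vertices of the second side *heads*.

### 4.2 The Construction

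For the moment, let $H$ be any bipartite graph directed in this way, with $m$ edges, maximum degree $\Delta$, and girth at least $g_0\ge4$. Assume that property 3 holds with $m/8$ in place of $m/5$. Let $T\ge128$ and $R=\lceil\sqrt{T/g_0}\rceil$, so that $R\le\min\{\sqrt T,T/16\}$.

Replace each edge $e=(i,j)$ by a chain of vertices $i=e_0,e_1,\dots,e_R$, followed by a *closing arc* $(e_R,j)$ with lower bound $0$ and weight $T$. Each *segment* $e_{h-1},e_h$ receives three arcs:

- two *window arcs* of weight $R$, namely $(e_{h-1},e_h)$ with lower bound $0$ and $(e_h,e_{h-1})$ with lower bound $-1$;
- one *target arc* of weight $1$, which is $(e_{h-1},e_h)$ with lower bound $1$ if $\sigma_e=1$, and $(e_h,e_{h-1})$ with lower bound $0$ if $\sigma_e=0$.

Call $x=[\pi_{e_h}-\pi_{e_{h-1}}]_T$ the *increment* of the segment. The window arcs have total slack $1$ if $x\in\{0,1\}$, and $T+1$ otherwise. The target arc has slack $0$ if $x=\sigma_e$, and $T-1$ if $x=1-\sigma_e$. Similar chains give gaps for length-bounded cuts [2].

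▶ **Lemma 9.** *This instance satisfies $\mathrm{opt}\ge TRm/32$.*

**Proof.** Fix a timetable $\pi$, and put $\lambda=\lceil T/(2R)\rceil$ and $\theta=\lambda\pi/T$. Since $\lambda/T\le1/R$ and $|\lambda R/T-1/2|\le R/T$, each edge $e=(i,j)$ satisfies
$$\|\theta_j-\theta_i-\sigma_e/2\|\le\frac{|\pi_j-\pi_i-\sigma_eR|_T}{R}+\frac RT.$$
If some increment on $e$ is outside $\{0,1\}$, then the arcs of $e$ cost at least $RT$. Otherwise, each increment different from $\sigma_e$ costs $T-1$, and each unit of slack on the closing arc costs $T$. The arcs of $e$ then cost at least $(T-1)|\pi_j-\pi_i-\sigma_eR|_T$. In both cases, their cost is at least
$$(T-1)R\,\big(\|\theta_j-\theta_i-\sigma_e/2\|-1/16\big).$$
Summing over $E$ gives at least $(T-1)Rm/16$. ◀

▶ **Lemma 10.** *Every branching with $N\ge1$ leaves has a leaf $K$ such that $P_{\rm flip}[K]$ contains a point of value at most $14R^2m+2\Delta^4T^6\ln N$.*

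**Proof.** We average random timetables within one leaf, and then remove slack from the closing arcs without changing $z$.

*A random timetable.* Choose the times of the vertices of $H$ independently and uniformly modulo $T$. Independently, let each increment on $e$ be uniform with probability $4/(T-1)$, equal to $1-\sigma_e$ with probability $2R/(T-1)$, and equal to $\sigma_e$ otherwise. The expected slack lies in $[2,3]$ on window arcs, equals $2R+2$ on target arcs, and equals $(T-1)/2$ on closing arcs.

Some leaf $K$ contains the vector $z$ of this timetable with probability at least $1/N$. Let $(\bar y,\bar z)\in P_{\rm IP}[K]$ be the conditional expectation of $(y,z)$ given this event. Call an edge *bad* if $\bar y$ differs from the unconditional expectation by more than $1/T$ on one of its arcs, and *good* otherwise.

*Few edges are bad.* The conditional distribution has Kullback–Leibler divergence at most $\ln N$ from the original one. The slack vectors of the edges in a matching are independent under the original distribution, so the divergences of their marginals sum to at most $\ln N$. The marginal of a bad edge changes by at least $T^{-2}$ in total variation, so its divergence is at least $2T^{-4}$ by Pinsker's inequality. As $E$ is a union of $\Delta$ matchings, there are at most $\Delta T^4\ln N/2$ bad edges.

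*Shifting the heads.* Call a head *frozen* if its distance in $H$ from the head of some bad edge is at most $2$. At every other head, decrease the slack of all closing arcs by $(T-1)/2-1/T$. Let $y$ be the resulting vector. The changed entries lie in $[0,2/T]$. Since $y-\bar y$ is a vector of potential differences, we have $\Gamma y=\Gamma\bar y$, so $(y,\bar z)\in P_{\rm LP}[K]$.

An edge whose head is not frozen costs at most $R(7R+2R+2.5)+2\le14R^2$. At most $\Delta^4T^4\ln N/2$ edges have a frozen head, and each costs at most $T(2R^2+R+T)\le4T^2$. This gives the claimed value.

*The flip inequalities.* By Lemma 1, it suffices to check simple cycles $\gamma$. If all heads on $\gamma$ are frozen, which includes the cycles within a segment, then $y=\bar y$ on $\gamma$ and we are done. Any other simple cycle follows a cycle of $H$. It uses the closing arc and exactly one arc from each segment of the edges involved. On good edges, the segment arcs satisfy
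$$1.5\le y_a\le2R+2.5\le(T-1)/2.\tag{6}$$

Suppose that $\gamma$ has both frozen and non-frozen heads. Then some frozen head $j$ on $\gamma$ is at distance $2$ from a non-frozen one, so all edges at $j$ are good. For any $F$, the two closing arcs of $\gamma$ at $j$ have $\tilde y_a\ge(T-1)/2-1/T$, and an adjacent segment arc has $\tilde y_a\ge1$. Thus (2) applies.

Finally, suppose that no head on $\gamma$ is frozen. Then all its edges are good, and it has $M\ge g_0R\ge4R$ segment arcs. Condition (2) holds in each of the following cases.

- At least two arcs of $\gamma$ are flipped. Each of them has $\tilde y_a\ge(T-1)/2$.
- Exactly one arc $a$ of $\gamma$ is flipped. By (6), the other arcs have total slack at least $1.5(4R-1)\ge2R+2.5\ge y_a$.
- No arc is flipped, and $\gamma$ has at least $M/2$ target arcs. These have total slack at least $g_0R^2\ge T$.

It remains to check the change-cycle inequality when $\gamma$ has fewer than $M/2$ target arcs. Subtract $1/2$ from the contribution to $\gamma^t\ell$ of each segment traversed towards a head, and add $1/2$ for each segment traversed in the other direction. These corrections cancel, because a cycle of $H$ alternates between the two directions.

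After the correction, forward window arcs and backward target arcs contribute $-1/2$, and the other segment arcs contribute $+1/2$. Let $f$ be the number of forward segment arcs, and let $f'<M/2$ be the number of backward target arcs. At most $f+f'$ arcs contribute $-1/2$, so
$$-\gamma^t\ell\le f+f'-M/2\le f.$$
This holds for either orientation of $\gamma$, and we choose one with $-\gamma^t\ell\ge0$. Then $\alpha\le-\gamma^t\ell\le f\le\tilde y^+$ by (6), which implies (1). ◀

▶ **Theorem 11.** *For all large $n$ and $\log n\le T\le n$, there is a free instance with at most $n$ events, $\mathrm{opt}>0$, and $\mathrm{flip}=O(\mathrm{opt}/\sqrt{T\log n})$. If also $T\le n^{1/8}$, then every branching with at most $2^{n^{1/15}}$ leaves has a leaf $K$ such that $P_{\rm flip}[K]$ contains a point of value $O(\mathrm{opt}/\sqrt{T\log n})$.*

**Proof.** Take $H$ from Lemma 8 with $\nu=2\lfloor n/(122\sqrt T)\rfloor$, and let $g_0=6g=\Theta(\log n)$. The instance has $\nu+mR\le n$ events, and $R=O(\sqrt{T/\log n})$.

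The term $2\Delta^4T^6\ln N$ vanishes for the trivial branching with $N=1$. Under the additional assumptions it is $O(n^{0.82})$, whereas $m=\Omega(n^{15/16})$. In both cases, Lemma 10 gives a point of value at most $15R^2m$. By Lemma 9, this is at most $480R\cdot\mathrm{opt}/T$. ◀

▶ **Example 12** (Planar networks)**.** Let $H$ be a cycle of length $g_0=4$ with exactly one sign equal to $1$. The sum in property 3 is then at least $1/2=m/8$. The construction yields a cycle with parallel arcs on $O(\sqrt T)$ events. Lemmas 9 and 10 with $N=1$ give $\mathrm{opt}=\Omega(\sqrt T)\cdot\mathrm{flip}$. So the second part of Theorem 6 is tight on planar networks.

## 5 Branching Combined with Rounds of Cuts

Let $H$, $\sigma$ and $g$ be as in Lemma 8. We will construct points that survive many split cuts and that all lie in one leaf.

### 5.1 Rounding along Long Paths

Call $X\subseteq E$ *small* if $\mu(X)\le\sqrt\nu$. Put $\delta(X)=|X|-3g\,\mu(X)$, a predimension in the sense of Hrushovski [15]. By Lemma 8, small sets satisfy $|X|\le2\delta(X)$.

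Fix a ground set $E_1\subseteq E$. A small set $U\subseteq E_1$ is *closed* if $\delta(X)\ge\delta(U)$ for all small $X$ with $U\subseteq X\subseteq E_1$. The empty set is closed. Every small set has a closed superset with no larger value of $\delta$, namely a small superset minimizing $\delta$.

A vector $p\in\mathbb R^E$ is *$X$-integral* if $\gamma^tp\in\mathbb Z$ for all integer circulations $\gamma$ supported in $X$.

▶ **Lemma 13.** *Let $U$ be closed, and let $X$ be small with $U\subseteq X\subseteq E_1$. Every $U$-integral vector $p$ is a convex combination of $X$-integral vectors that differ from $p$ only on $X\setminus U$, and by at most $1/g$ in each entry.*

**Proof.** We use induction on $j=\mu(X)-\mu(U)$. For $j=0$, there is nothing to prove.

Let $j\ge1$. In the graph formed by $X$, contract $U$ and delete all bridges. The remaining edge set $X_0$ has cyclomatic number $j$ in the contracted graph, and $\mu(U\cup X_0)=\mu(X)$. As $U$ is closed, $|X_0|\ge3gj$.

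After suppressing vertices of degree two, each non-trivial component of this bridgeless graph is a loop or has minimum degree at least three. Hence $X_0$ splits into at most $3j$ paths or cycles whose inner vertices have degree two. One of them, say $Y$, has at least $g$ edges.

Every circulation on $X$ is constant along $Y$, up to the directions of the edges, and some simple cycle $\gamma$ in $X$ contains $Y$. So each integer circulation on $X$ is an integer multiple of $\gamma$ plus an integer circulation on $X\setminus Y$.

Apply the induction hypothesis to $X\setminus Y$. Then move each resulting vector in both directions along the restriction of $\gamma$ to $Y$, until $\gamma^tp$ is an integer. This changes each entry on $Y$ by at most $1/|Y|\le1/g$. ◀

### 5.2 The Structure of a Large Leaf

Let $T\ge2$, let $L$ be even, and put $\ell_e=\sigma_e\lfloor T/2\rfloor$. For $\omega$ uniform in $\{0,\dots,LT-1\}^E$, define the random integer vector $\mathbf p$ by
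$$\mathbf p_e=L+\lfloor(\omega_e+\ell_e)/T\rfloor.$$
Its entries are independent, lie in $[L,2L]$, and take each value with probability at most $1/L$. The mean of $\mathbf p_e$ is $c_e=(3L-1)/2+\ell_e/T$.

A convex set that contains $\mathbf p$ with substantial probability can still be flat in some directions. The next lemma shows that a few coordinates can compensate for this by integral moves.

▶ **Lemma 14.** *There is a constant $C$ with the following property. Let $k\ge1$, $b=\lceil k\log L\rceil+2$ and $L\ge Cb^2$. Let $D\subseteq\mathbb R^E$ be convex with $\Pr[\mathbf p\in D]\ge2^{-k}$. Then there are a partition $E=E_0\cup E_1$ with $|E_0|<b$, a point $p^*\in[L,2L]^E$, an integer vector $q$ supported in $E_0$, and vectors $d^e\in\{-1,0,1\}^E$ for $e\in E_1$, with $d^e_e=1$ and support in $E_0\cup\{e\}$, such that*

1. *$p^*=q+\sum_{e\in E_1}p_e^*\,d^e$;*
2. *$p^*+\sum_{e\in E_1}x_e\,d^e\in D$ whenever $\sum_e|x_e|\le L/(32b)$;*
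3. *$\sum_{e\in E}(p_e^*-c_e)^2\le L^2b$.*

**Proof.** *Step 1: Passing to a subspace.* Choose an affine subspace $\mathcal H$ maximizing
$$\Pr[\mathbf p\in D\cap\mathcal H]\cdot(L/2)^{\operatorname{codim}\mathcal H}.$$
The maximum is at least $2^{-k}$. On the other hand, $\Pr[\mathbf p\in\mathcal H]\le L^{-\operatorname{codim}\mathcal H}$, because on $\mathcal H$ some $\operatorname{codim}\mathcal H$ coordinates are determined by the others. Thus $\operatorname{codim}\mathcal H\le k$, and the set $\Omega$ of outcomes $\omega$ with $\mathbf p\in D\cap\mathcal H$ has probability at least $L^{-k}$.

From now on, expectations refer to the uniform distribution on $\Omega$. By maximality,
$$\text{each hyperplane of }\mathcal H\text{ contains }\mathbf p\text{ for at most a fraction }2/L\text{ of }\Omega.\tag{7}$$
In particular, the values of $\mathbf p$ on $\Omega$ affinely span $\mathcal H$. Put $\bar p=\mathbb E\,\mathbf p$ and
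$$Z=\big\{\mathbb E[h\cdot(\mathbf p-\bar p)]\ \big|\ h:\Omega\to[-\tfrac12,\tfrac12]\big\}.$$
This is a symmetric polytope with support function $f\mapsto\frac12\mathbb E|f^t(\mathbf p-\bar p)|$. Each point of $\bar p+Z$ is the mean of $\mathbf p$ under a density $1+h-\mathbb Eh\in[0,2]$ on $\Omega$. Hence $\bar p+Z\subseteq D\cap[L,2L]^E$.

*Step 2: Finding short moves.* Call a non-zero $d\in\{-1,0,1\}^E$ a *move* if $\frac L{16b}d\in Z$. We claim that every $S\subseteq E$ with $|S|=b$ supports a move.

Put two outcomes in the same class if they agree outside $S$ and are congruent modulo $LT/2$ on $S$. Each class has $2^b\ge4L^k$ elements, so there are at most $|\Omega|/4$ classes. We can therefore form at least $3|\Omega|/8$ disjoint pairs of outcomes in $\Omega$, each pair lying in one class. The two values of $\mathbf p$ in a pair differ by $\frac L2d$, for a non-zero $d\in\{-1,0,1\}^E$ supported in $S$.

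Let $\Phi(f)$ be the average of $|f^td|$ over the pairs. By the triangle inequality,
$$\tfrac12\,\mathbb E|f^t(\mathbf p-\bar p)|\ge\tfrac{3L}{32}\,\Phi(f).\tag{8}$$
Now $\Phi$ is a norm on the dual of the span of these vectors $d$, which has dimension at most $b$. By Auerbach's lemma, this dual has a basis of vectors $f_i$ with $\Phi(f_i)=1$, in which every $f$ has coefficients of absolute value at most $\Phi(f)$. By averaging, some pair has $\sum_i|f_i^td|\le b$. Its vector $d$ satisfies $|f^td|\le b\,\Phi(f)$ for all $f$, so it is a move by (8).

As in the use of dissociated sets in additive combinatorics [25], let $E_0$ be a maximal set supporting no move. Then $|E_0|<b$. For each $e\in E_1=E\setminus E_0$, there is a move $d^e$ supported in $E_0\cup\{e\}$, and by symmetry we may take $d_e^e=1$.

*Step 3: Making the offset integral.* The map $\varphi(p)=p-\sum_{e\in E_1}p_ed^e$ is linear, has integer coefficients, and takes values in $\mathbb R^{E_0}$. The integer points of $\varphi(\mathcal H)$ form an affine lattice $\Lambda$ that spans $\varphi(\mathcal H)$. We claim that $\varphi(\bar p+\frac12Z)$ meets $\Lambda$. This is clear if $\varphi(\mathcal H)$ is a point.

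Otherwise, let $f$ be a non-constant affine function on $\varphi(\mathcal H)$ that is integral on $\Lambda$. By (7), the integer $f(\varphi(\mathbf p))$ takes each value with probability at most $2/L$. At most $L/4$ integers lie within distance $L/16$ of its mean, so its mean absolute deviation is at least $L/32$. Thus $\varphi(\bar p+\frac12Z)$ has width at least $L/64$ with respect to $f$.

By the flatness theorem [16], a convex body of dimension at most $b$ without lattice points has width $O(b^2)$ with respect to some such $f$. So the claim holds if $C$ is large.

Choose $p^*\in\bar p+\frac12Z$ with $q=\varphi(p^*)$ integral. This gives assertion 1. Assertion 2 follows from $p^*+\frac12Z\subseteq\bar p+Z\subseteq D$.

Finally, $p^*$ is the mean of $\mathbf p$ under a distribution of density at most $2L^k\le2^b$ with respect to the original product distribution. The divergences $\eta_e$ of its marginals therefore sum to at most $b$. Pinsker's inequality gives $|p^*_e-c_e|\le L\sqrt{\eta_e/2}$, and assertion 3 follows. ◀

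### 5.3 The Lower Bound

▶ **Theorem 15.** *There is a constant $C'$ such that for all large $n$ and every $T\ge2$, there are an integer $k\ge n^{1/15}$ and a free instance with at most $n$ events, unit weights and $\mathrm{opt}>0$, with the following property. Let*
$$Q=\{(y,z)\in P_k\mid w^ty\le C'\,\mathrm{opt}/\log n\}.$$
*Then every branching with at most $2^k$ leaves has a leaf $K$ with $Q[K]^{(k)}\ne\emptyset$.*

As $Q$ includes a bound on the objective, the theorem also covers cuts that are derived using an objective cutoff.

**Proof.** *The instance.* Take $H$ from Lemma 8 with $\nu=2\lfloor n^{3/4}/2\rfloor$, and set
$$k=\lfloor\nu^{1/11}\rfloor,\qquad L=2\lceil k^3\log^4\nu\rceil,\qquad b=\lceil k\log L\rceil+2.$$
Since $g,\Delta=O(\log\nu)$ and $b=O(k\log\nu)$, we have for large $n$ that $k\ge n^{1/15}$ and
$$L\ge Cb^2,\quad 8k^2g\Delta\le\frac L{32b},\quad 8\Delta g^3L^3b\le m,\quad 3kg\le\sqrt\nu,\quad \nu+8Lm\le n.\tag{9}$$

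Replace each edge $e$ by a directed path of $8L$ arcs of weight $1$. The first arc has lower bound $\ell_e=\sigma_e\lfloor T/2\rfloor$, and the others have lower bound $0$. In any timetable, the path of $e=(i,j)$ has total slack at least $|\pi_j-\pi_i-\ell_e|_T$. Since $|\ell_e/T-\sigma_e/2|\le1/6$, Lemma 8 with $\theta=\pi/T$ gives
$$\mathrm{opt}\ge Tm/30.\tag{10}$$

*Coordinates.* For $p\in\mathbb R^E$ and a potential $\theta$ on the vertices of $H$, put
$$t_e=p_e+\theta_j-\theta_i-\ell_e/T,\qquad e=(i,j).$$
Give each arc on the path of $e$ the slack $Tt_e/(8L)$. Identifying the cycles of the instance with those of $H$, we then have $z=\Gamma p$. This defines an affine map $(p,\theta)\mapsto(y,z)$, and we identify points with their images. The image lies in $P_{\rm LP}$ if $0\le t\le4L$. Moreover,
$$1/g\le t\le4L-1/g\quad\text{implies}\quad(y,z)\in P_k.\tag{11}$$
To see this, consider a subnetwork of cyclomatic number at most $k$. The edges whose paths it contains entirely form a small set $X$. Lemma 13, with ground set $E$ and $U=\emptyset$, writes the point as a convex combination of points of $P_{\rm LP}$ that are feasible on this subnetwork.

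*The starting point.* Given a branching with at most $2^k$ leaves, choose a leaf $K$ with $\Pr[\Gamma\mathbf p\in K]\ge2^{-k}$. Apply Lemma 14 to $D=\{p\mid\Gamma p\in K\}$.

Call an edge *exceptional* if $e\in E_0$ or $|p_e^*-c_e|>1/g$. There are at most $2g^2L^2b$ exceptional edges. Call an edge *wide* if it shares its head with an exceptional edge, and *narrow* otherwise. Put $\theta_j^*=4/g-(3L-1)/2$ at the heads of narrow edges, and $\theta^*_v=0$ elsewhere. The vector $t^*$ belonging to $(p^*,\theta^*)$ lies in $[3/g,5/g]$ on narrow edges and in $[L-1,2L]$ on wide edges. There are at most $2\Delta g^2L^2b$ wide edges.

*Protected points.* From now on, the entries of $p$ on $E_0$ are always determined by those on $E_1$, through
$$p=q+\sum_{e\in E_1}p_e\,d^e.\tag{12}$$
For $0\le s\le k$, call $(p,\theta)$ *$s$-protected* if there is a closed set $U\subseteq E_1$ with $\delta(U)\le sg$ such that

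- $p$ is $U$-integral;
- $t_e=t_e^*$ on $E_1\setminus U$, and $|t_e-t_e^*|\le2/g$ on $U$;
- $\theta_v=\theta_v^*$ at vertices not incident to $U$, and $|\theta_v-\theta^*_v|\le s$ everywhere.

The point $(p^*,\theta^*)$ is $0$-protected.

We show that all protected points lie in $Q[K]$. Since $|U|\le2kg$,
$$\sum_{e\in E_1}|p_e-p_e^*|\le\frac2g|U|+2|U|\Delta k\le8k^2g\Delta\le\frac L{32b}.$$
Hence $z\in K$ by Lemma 14. On $E_0$, the same estimate gives $|t_e-t_e^*|\le L/32+2k\le L/2$, and these edges are wide. So the hypothesis of (11) holds on all edges, and the point lies in $P_k$. By (9) and (10), its value is
$$T\sum_et_e\le T\Big(\frac{7m}g+8\Delta g^2L^3b\Big)\le\frac{8Tm}g\le\frac{240}g\,\mathrm{opt}.$$
This is at most $C'\,\mathrm{opt}/\log n$ for a suitable $C'$.

*Surviving a round.* We prove by downward induction on $s$ that $s$-protected points lie in $Q[K]^{(k-s)}$. The case $s=k$ has just been shown.

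Let $s<k$, let $(p,\theta)$ be $s$-protected with set $U$, and let $\beta\in\mathbb Z^\mu$. By (12),
$$\beta^tz=\beta^t\Gamma q+\sum_{e\in E_1}\lambda_ep_e,\qquad\lambda_e=\beta^t\Gamma d^e,$$
where the constant term and all $\lambda_e$ are integers. It suffices to write $(p,\theta)$ as a convex combination of points that have $\sum_e\lambda_ep_e\in\mathbb Z$ and lie in the convex hull of the $(s+1)$-protected points.

Let $S$ consist of $g$ edges of $E_1\setminus U$ with $\lambda_e\ne0$, or of all such edges if there are fewer than $g$. The set $U\cup S$ is small by (9). Let $X\subseteq E_1$ be a closed superset with $\delta(X)\le\delta(U)+g\le(s+1)g$.

- *Case $|S|=g$.* Keeping $\theta$ fixed, move the entries of $p$ on $S$ in both directions along the sign vector of $\lambda$, until $\sum_e\lambda_ep_e$ is an integer. Each of these entries moves by at most $1/g$, and both resulting points are still $U$-integral. By Lemma 13, each is a convex combination of $X$-integral points. The latter satisfy $|t_e-t_e^*|\le2/g$ on $X$, so they are $(s+1)$-protected with set $X$.

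- *Case $|S|<g$.* Now $\lambda$ is supported in $X$. Decompose the point by Lemma 13, and treat each resulting $X$-integral point separately. For such a point, integrating along a spanning forest of $X$ gives a potential $\psi$ with $p_e+\psi_j-\psi_i\in\mathbb Z$ for all $e=(i,j)\in X$. For $\xi\in[0,1)$, put $\psi^\xi_v=[\psi_v+\xi]_1-\frac12$ at the vertices incident to $X$, and $\psi^\xi_v=0$ elsewhere. Replace $p_e$ by $p_e+\psi_j^\xi-\psi_i^\xi$ for all $e\in E_1$, and replace $\theta$ by $\theta-\psi^\xi$. This leaves $t$ unchanged on $E_1$ and makes $p_e$ an integer for every $e\in X$. The new points are $(s+1)$-protected and have $\sum_e\lambda_ep_e\in\mathbb Z$. Since $\psi^\xi$ has mean zero for uniform $\xi$, their average is the $X$-integral point we started from.

This completes the induction, and so $(p^*,\theta^*)\in Q[K]^{(k)}$. ◀

### 5.4 The Main Result

By the *worst-case gap* of a dual bound, we mean the smallest factor by which it must be multiplied to reach $\mathrm{opt}$ on all free instances with at most $n$ events and period time $T$.

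▶ **Corollary 16.** *Let $n$ be large.*

1. *For $2\le T\le n$, the worst-case gap of the flip polytope is $\Theta(\sqrt{T\log n}+\log n)$.*
2. *For $2\le T\le n^{1/8}$, the same holds for the flip polytope combined with the best branching on $z$ that has at most $2^{n^{1/15}}$ leaves.*
3. *For fixed $T\ge2$, the worst-case gap remains $\Theta(\log n)$ if such a branching starts from $P_k$ and is combined with $k$ rounds of local split cuts on $z$, where $k=\lfloor n^{1/15}\rfloor$.*

**Proof.** All these dual bounds are at least $\mathrm{flip}$, so Theorem 6 gives the upper bounds. For $T\ge\log n$, the lower bounds in parts 1 and 2 follow from Theorem 11. For $T<\log n$, and for part 3, they follow from Theorem 15 and $P_k\subseteq P_{\rm flip}$. ◀

## 6 Conclusion

On free instances, the flip inequalities certify the optimum up to a factor of $O(\sqrt{T\log n}+\log n)$, and this order is exact for $T\le n$. Our rounding uses only change-cycle inequalities, so these already have the same worst-case gap as the entire split closure. For a fixed period time, the order is also unchanged by subexponential branching combined with $n^{1/15}$ rounds of split cuts and all inequalities involving at most $n^{1/15}$ independent cycles.

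These are worst-case statements, and they do not predict the gap of a particular benchmark instance. They also do not cover disjunctions on the slack variables, or formulations with additional variables. We leave open how the dependence on $T$ changes after two or more rounds of split cuts.

## References

1. S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2:19–51, 2006.
2. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), 2010.
3. J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. *Theory of Computing*, 2:65–90, 2006.
4. R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.
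5. M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *STOC*, 2009.
6. E. Chlamtáč, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In *FOCS*, 2006.
7. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.
8. D. Dadush and S. Tiwari. On the complexity of branching proofs. In *CCC*, 2020.
9. S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.
10. J. Fakcharoenphol and K. Talwar. An improved decomposition theorem for graphs excluding a fixed minor. In *APPROX*, 2003.
11. N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2):235–251, 1996.
12. M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.
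13. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
14. A. Gupta and K. Talwar. Approximating unique games. In *SODA*, 2006.
15. E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62:147–166, 1993.
16. R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602, 1988.
17. P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.
18. C. Liebchen and E. Swarat. The second Chvátal closure can yield better railway timetables. In *ATMOS*, 2008.
19. N. Lindner and C. Liebchen. Determining all integer vertices of the PESP polytope by flipping arcs. In *ATMOS*, pages 5:1–5:18, 2020.
20. N. Lindner and B. Masing. On the split closure of the periodic timetabling polytope. arXiv:2306.02746.
21. K. Nachtigall. Cutting planes for a polyhedron associated with a periodic network. Report IB 112-96/17, DLR, 1996.
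22. M. A. Odijk. Construction of periodic timetables, part 1: A cutting plane algorithm. Technical Report 94-61, TU Delft, 1994.
23. P. Serafini and W. Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics*, 2(4):550–581, 1989.
24. M. Singh and K. Talwar. Improving integrality gaps via Chvátal–Gomory rounding. In *APPROX*, 2010.
25. T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

## A Appendix

**Proof of Lemma 1.** Consider a flip inequality with $\alpha\ne0$. Decompose its cycle into arc-disjoint simple oriented cycles, with data $\alpha_i,\tilde y_i^+,\tilde y_i^-$. Then $\sum_i\alpha_i\equiv\alpha\pmod T$. The function
$$f(x)=\min\Big\{\frac{x^+}{\alpha}+\frac{x^-}{T-\alpha}\ \Big|\ x^+,x^-\ge0,\ x^+-x^-\equiv x\pmod T\Big\}$$
is subadditive and $T$-periodic, with $f(0)=0$ and $f(\alpha)=1$.

If $\alpha_i\ne0$, then the $i$-th flip inequality says that $(\tilde y_i^+,\tilde y_i^-)$ dominates a convex combination of $(\alpha_i,0)$ and $(0,T-\alpha_i)$. Hence $\tilde y_i^+/\alpha+\tilde y_i^-/(T-\alpha)\ge f(\alpha_i)$, which also holds for $\alpha_i=0$. Summing over $i$ gives $\tilde y^+/\alpha+\tilde y^-/(T-\alpha)\ge f(\alpha)=1$. ◀

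**Proof of Corollary 7.** We use the round-or-cut method of [4]. Given any rational $y\in[0,T-1]^A$, carry out the construction of Theorem 6, with $\rho$ rounded down to a rational within a factor of two.

If all systems (5) are solvable, then the rounding analysis applies. Trying the at most $n+1$ relevant values of $\xi$ yields a timetable of value $O(\sqrt{T\log n}+\log n)\,w^ty$.

Otherwise, the Bellman–Ford algorithm finds a cycle $W$ violating (4). The derivation of (4) for $W$ applied Lemma 3 to only $O(n)$ explicit closed walks: $W$ itself, and the extensions of its arcs and of the prefixes of its pieces. One of these walks violates Lemma 3, so its decomposition contains a simple cycle with a violated change-cycle inequality. All of this takes polynomial time.

For a number $\lambda$, consider the polytope defined by $0\le y\le T-1$, $w^ty\le\lambda$, and the change-cycle inequalities of simple cycles. Run the ellipsoid method [13] on it. Check the first two kinds of constraints directly, use the routine above to separate the rest, and stop as soon as a timetable is produced. In polynomial time, we either obtain a timetable of value $O(\sqrt{T\log n}+\log n)\,\lambda$, or learn that the polytope is empty. The latter implies $\mathrm{flip}>\lambda$.

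Since $\mathrm{flip}$ has polynomial encoding length, it suffices to try $\lambda=0$ and polynomially many powers of two, and to return the best timetable found. ◀

**Proof of Lemma 8.** Take $\nu/2$ vertices on each side, and include each possible edge independently with probability $200/\nu$. With probability $1-o(1)$, there are $(50+o(1))\nu$ edges and the maximum degree is at most $\log\nu$. Choose $c$ so small that $800^{6g}\cdot108g^2\le\nu^{1/10}$ for large $\nu$.

If an edge set violates property 2, then so does one of its components. Consider connected graphs with cyclomatic number $j\ge1$, with $h<6gj$ edges, and hence with $v=h-j+1$ vertices. Choosing a spanning tree and $j$ further edges shows that there are at most
$$4^v\binom{v^2}{j}\le4^h(108g^2j)^j$$
isomorphism types. Each type has at most $\nu^v(200/\nu)^h=200^h\nu^{1-j}$ copies in expectation. Summing over $h<6gj$, the expected number of such subgraphs is at most $\nu\,(j\nu^{-9/10})^j$.

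These bounds sum to $o(1)$ over $2\le j\le\sqrt\nu$, and the bound for $j=1$ is $\nu^{1/10}$. So with probability $1-o(1)$, there is no violating connected subgraph with $2\le j\le\sqrt\nu$, and there are at most $\sqrt\nu$ cycles shorter than $6g$. Deleting one edge from each of these cycles establishes properties 1 and 2.

Now choose $\sigma$ uniformly at random. A vertex coloring $\chi$ with values in $\{0,1\}$ *violates* the edge $e=ij$ if $\chi_j-\chi_i\not\equiv\sigma_e\pmod2$. By Hoeffding's inequality, a fixed coloring violates fewer than $2m/5$ edges with probability at most $\exp(-m/50)<2^{-\nu}$. Hence we can fix $\sigma$ such that every coloring violates at least $2m/5$ edges.

Given $\theta$, draw $\xi\in[0,1)$ uniformly and put $\chi_v=\lfloor2(\theta_v+\xi)\rfloor\bmod2$. This coloring violates $e=ij$ with probability $2\|\theta_j-\theta_i-\sigma_e/2\|$. Taking expectations gives property 3. ◀
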